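# A unified existence theory for differential inclusions governed by maximal monotone operators with moving domains

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the inclusion $-\dot x(t)\in A_t(x(t))$ for maximal monotone operators with moving domains, without growth conditions.

In a Hilbert space, the catching-up algorithm converges uniformly to a unique integral solution, provided there is a Lipschitz reference curve and the points of the graph can be approximately carried forward along Lipschitz curves. This hypothesis contains the two-sided Lipschitz forms of the conditions of Kato and Crandall–Pazy, of Kenmochi and Yamada, of Moreau, and of Kunze and Monteiro Marques. It also covers a hyperbolic problem with moving obstacles that satisfies none of them.

In finite dimension, $A_t$ may be merely measurable. A unique continuous solution of generalized bounded variation exists if dense sets of states can be left, and reached, along continuous curves of bounded variation on which the operator is integrable. If the closed domains have closed graph and constant dimension, the forward condition is necessary and sufficient for local solvability in bounded variation. Stability and convergence of a direct method follow for finite-dimensional control systems that are Lipschitz in the localized Vladimirov pseudo-distance, with domains at bounded distance from the origin and controls of equicontinuous variation.

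**Key words.** maximal monotone differential inclusions, sweeping process, catching-up algorithm, Lipschitz selections, optimal control

**AMS subject classifications.** 34A60, 34G25, 47H05, 47J35, 49M25

## 1 Introduction

Let $A_t$, $t\in[0,T]$, be maximal monotone operators on a real Hilbert space $H$. The problem

$$-\dot x(t)\in A_t(x(t))\quad\text{for } t\in[0,T],\qquad x(0)=x_0, \tag{1.1}$$

models obstacle problems, unilateral mechanics, circuits with diodes, and systems in which a control acts through the operator. If $A_t$ does not depend on $t$, no further hypothesis is needed [3]. Otherwise, the main results fall into three groups.

The theory of Kato [12], Crandall and Pazy [7] and Evans [8] allows unbounded operators, but the closure of the domain must be fixed. The theory of Kenmochi [13] and Yamada [23] allows moving domains, but only for subdifferentials. The third group starts from Moreau's sweeping process [17]. Vladimirov [22] introduced a pseudo-distance between operators and treated domains with nonempty interior. Kunze and Monteiro Marques [14] replaced the interior by a growth condition on the minimal section, which excludes differential operators.

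Briceño-Arias, Hoang and Peypouquet [5] localized the hypotheses of [14] as a step towards a unified treatment of (1.1). In finite dimension, Camlibel, Iannelli and Tanwani [6] required instead that the domain retract in an absolutely continuous way and that the graph be outer semicontinuous. Both papers keep a growth condition, as do more recent works such as [1, 11, 21].

We give a unified treatment that requires no bound on the velocity. The discrete trajectories are compared with curves along which the operator is under control.

### Overview of the main results

- In Section 3, $H$ is any Hilbert space. Theorem 3.5 gives existence, uniqueness and convergence of the catching-up algorithm under a transport hypothesis, (A1)–(A2). Proposition 3.1 shows that this hypothesis contains the two-sided Lipschitz forms of all three groups above. The solution is an integral solution. We do not recover the extra regularity specific to each classical theory.

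- In Section 4, $\dim H<\infty$ and $A_t$ is only measurable in $t$. Theorem 4.7 gives existence and uniqueness under two density conditions, (H1)–(H2), and Condition (H1) is necessary for solvability in bounded variation. There is no growth condition, no interior point, and the dimension of the domain may vary. The hypotheses of [6] are a special case. Theorem 4.8 is an exact characterization for closed domains with closed graph and constant dimension. Solutions with jumps are not considered.

- In Section 5, still in finite dimension, the pseudo-distance hypothesis of [5], with domains at bounded distance from the origin, is shown to suffice by itself. It gives existence, stability, and uniform convergence of a direct method for the Mayer problem.

Section 6 treats a transmission line with ideal diodes and time-dependent biases.

Several ideas come from elsewhere. Integral solutions are due to Bénilan [2], and test curves for moving constraints go back to Brézis [4]. Lemma 3.4 combines a smoothing in time in the manner of Kuznetsov [15] with the weak convergence of a commutator, as in Friedrichs' lemma [10]. Meshes adapted to integrable data appear in [8]. The category argument in Lemma 4.2 is classical for the Denjoy integral [20]. Section 5 uses the finiteness principle of Fefferman and Shvartsman [9].

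## 2 Preliminaries and examples

### 2.1 Preliminaries

We write $\mathbb B$ for the closed unit ball, $D(t)$ for the closure of $\operatorname{dom}A_t$, $A_t^0$ for the minimal section, and $J^t_\lambda=(I+\lambda A_t)^{-1}$. The set $D(t)$ is convex, and $J^t_\lambda x$ tends to the projection of $x$ onto $D(t)$ as $\lambda\downarrow0$ [3]. In finite dimension, $\operatorname{ri}D(t)\subset\operatorname{dom}A_t$ [19, Theorem 12.41].

A *mesh* is a sequence $0=t_0<\dots<t_N\le T$. Its *size* is the largest of the numbers $h_j=t_j-t_{j-1}$ and $T-t_N$. A *discrete path* is a mesh together with points $x_0,\dots,x_N$. We put $y_j=(x_{j-1}-x_j)/h_j$. We identify the path with the step function equal to $x_0$ at $0$, to $x_j$ on $(t_{j-1},t_j]$, and to $x_N$ after $t_N$.

The *catching-up algorithm* is $x_j=J^{t_j}_{h_j}x_{j-1}$, that is, $y_j\in A_{t_j}(x_j)$. For any discrete path and any points $a_{j-1},a_j$, the differences $w_j=x_j-a_j$ satisfy

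$$\tfrac12|w_j|^2-\tfrac12|w_{j-1}|^2+\tfrac12|w_j-w_{j-1}|^2=-h_j\langle y_j,w_j\rangle-\langle a_j-a_{j-1},w_j\rangle. \tag{2.1}$$

We use the following consequence of Moreau's existence theorem [17].

**(M)** Let $C(t)$, $t\in[s,s']$, be nonempty closed convex sets. Suppose that $C(t)\subset C(t')+(\varphi(t')-\varphi(t))\mathbb B$ for $t\le t'$, with $\varphi$ continuous and nondecreasing. Then every point of $C(s)$ starts a selection $a$ of $C$ with $|a(t')-a(t)|\le\varphi(t')-\varphi(t)$.

The localized pseudo-distance of [5] is

$$\operatorname{dis}_r(A,B)=\sup\Big\{\frac{\langle y-\bar y,\bar x-x\rangle}{1+|y|+|\bar y|}:\ y\in A(x),\ \bar y\in B(\bar x),\ |x|,|\bar x|\le r\Big\}.$$

**Lemma 2.1.** *Let $A,B$ be maximal monotone, with $\operatorname{dist}(0,\operatorname{dom}B)\le\theta$. Let $K\ge1$ and $R=2r+\theta+2$, and suppose that $\operatorname{dis}_R(A,B)\le\eta$ with $0<\eta\le1/(K+1)$. For every $(p,q)\in\operatorname{gph}A$ with $|p|\le r$, there is $(p',q')\in\operatorname{gph}B$ such that*

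$$|p'-p|\le(K+1)\eta,\qquad |q'-q|\le4(1+|q|)/K.$$

**Proof.** Put $p_\lambda=(I+\lambda B)^{-1}(p+\lambda q)$, $q_\lambda=q+(p-p_\lambda)/\lambda\in B(p_\lambda)$ and $d=|p_\lambda-p|$. Whenever $|p_\lambda|\le R$,

$$d^2\le\eta d+\eta\lambda(1+2|q|).$$

For $\lambda\le\lambda_0:=K^2\eta/(1+2|q|)$ this gives $d\le(K+1)\eta$, hence $|p_\lambda|\le r+1<R$. Now $p_\lambda$ is continuous in $\lambda$, and its limit as $\lambda\downarrow0$ has norm at most $2r+\theta<R$. So the bound holds on all of $(0,\lambda_0]$. Take $\lambda=\lambda_0$. △

The next lemma is in the spirit of [18].

**Lemma 2.2.** *Let $A$ be maximal monotone on $\mathbb R^n$, and let $D$ be the closure of its domain. Let $S\subset\operatorname{gph}A$ have first projection dense in $D$. If $x\in D$ and $\langle y-q,x-p\rangle\ge0$ for all $(p,q)\in S$, then $y\in A(x)$.*

**Proof.** Take $(p,q),(c,c^*)\in\operatorname{gph}A$ with $c\in\operatorname{ri}D$. For $0<\varepsilon<1$, the point $w=(1-\varepsilon)(x+p)/2+\varepsilon c$ lies in $\operatorname{ri}D$. Choose $(p_k,q_k)\in S$ with $p_k\to w$.

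Apply monotonicity at the vertices of a simplex in $\operatorname{ri}D$ surrounding $w$. This shows that the components of $q_k$ parallel to $D$ are bounded, so $\langle q_k,w-p_k\rangle\to0$. Now add the inequalities

$$\langle y-q_k,x-p_k\rangle\ge0,\qquad\langle q-q_k,p-p_k\rangle\ge0,\qquad\langle c^*-q_k,c-p_k\rangle\ge0$$

with weights $\frac{1-\varepsilon}2,\frac{1-\varepsilon}2,\varepsilon$. Letting $k\to\infty$ and then $\varepsilon\to0$ gives $\langle y-q,x-p\rangle\ge0$. Maximality concludes. △

### 2.2 Some examples

**Example 2.3 (Transported graphs).** For each $r$ there is $\ell$ with the following property. For every $s$ and $(p,q)\in\operatorname{gph}A_s$ with $|p|\le r$, some $\ell$-Lipschitz curve $a$ on $[s,T]$ satisfies $a(s)=p$ and

$$\operatorname{dist}\big(q,A_t(a(t))\big)\le\ell(t-s)(1+|q|).$$

The case $a\equiv p$ contains Kato's condition [12], and that of [7] with a Lipschitz modulus. The operators $A(\cdot-u(t))$, with $u$ Lipschitz, are also included.

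**Example 2.4 (Vladimirov continuity with growth).** Assume that $\sup_t\operatorname{dist}(0,D(t))<\infty$ and that, for every $r$,

$$\operatorname{dis}_r(A_t,A_s)\le\alpha_r|t-s|,\qquad |A^0_t(x)|\le\beta_r\quad\text{on }\operatorname{dom}A_t\cap r\mathbb B.$$

This contains the Lipschitz sweeping process, the Lipschitz case of [14], and the hypotheses of [5, Theorem 3.8]. Condition (3.27) of [5] is not assumed.

**Example 2.5 (Subdifferentials).** Let $A_t=\partial\Phi_t$, with $\Phi_t\ge1$ proper, convex and lower semicontinuous. Assume that there is $\ell$ such that, for all $s,t$ and $p\in\operatorname{dom}\Phi_s$, some $p'$ satisfies

$$|p'-p|\le\ell|t-s|\,\Phi_s(p)^{1/2},\qquad\Phi_t(p')\le(1+\ell|t-s|)\Phi_s(p).$$

This is the two-sided Lipschitz form of the condition in [13, 23].

## 3 Existence in Hilbert spaces

### 3.1 Assumptions and discussion

**(A1)** There are a Lipschitz curve $a^*:[0,T]\to H$ and $M>0$ such that, for all $t$ and $(x,y)\in\operatorname{gph}A_t$,

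$$e_t(x,y):=\langle y,x-a^*(t)\rangle+M(1+|x|^2)\ge1.$$

**(A2)** For all $r,\varepsilon>0$ there are $L,\delta>0$ with the following property. For every $s$ and $(p,q)\in\operatorname{gph}A_s$ with $|p|\le r$, there is a curve $a$ on $[s,s+\delta]\cap[0,T]$, with $a(s)=p$ and Lipschitz constant at most $L\,e_s(p,q)^{1/2}$, such that

$$\langle y-q,x-a(t)\rangle\ge-\varepsilon\big(e_t(x,y)+e_s(p,q)\big)-L(t-s)^2|q|^2 \tag{3.1}$$

for all $t$ in that interval and all $(x,y)\in\operatorname{gph}A_t$ with $|x|\le r$.

In words, the pair $(a(t),q)$ remains almost monotonically related to the graph of $A_t$.

**Proposition 3.1.** *Examples 2.3, 2.4 and 2.5 satisfy (A1) and (A2).*

**Proof.** Write $\tau=t-s$. Condition (A1) holds if $A_t^0(a^*(t))$ is bounded along some Lipschitz curve $a^*$. By Young's inequality, (3.1) holds for small $\tau$ if its left side is at least $-C\tau(1+|q|)$. With monotonicity, these two remarks settle Example 2.3.

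In Example 2.4, the growth bound makes $\operatorname{dom}A_t$ closed. Lemma 2.1 gives $\ell,\delta$, with $\ell\delta\le1$, such that

$$D(t)\cap(r+1)\mathbb B\subset D(t')+\ell|t-t'|\mathbb B\quad\text{for }|t-t'|\le\delta.$$

Apply (M) to the sets $D(t)\cap(p+\ell(t-s)\mathbb B)$. This gives an $\ell$-Lipschitz selection $a$ of $D$ on $[s,s+\delta]\cap[0,T]$, starting at $p$. Convex interpolation between finitely many such selections, on overlapping intervals, gives $a^*$.

Given $(x,y)\in\operatorname{gph}A_t$ with $|x|\le r$, put $w=(x+a(t))/2$ and $v=A_t^0(w)$. Monotonicity, followed by the bounds on $\operatorname{dis}_{r+1}$ and $|v|$, yields

$$\langle y-q,x-a(t)\rangle\ge2\langle v-q,w-p\rangle+2\langle v-q,p-a(t)\rangle\ge-C\tau(1+|q|).$$

In Example 2.5, put $P=\Phi_s(p)$ and apply (M) to the sets $\{\Phi_t\le e^{\ell(t-s)}P\}$. This gives a selection $a$ with Lipschitz constant $C\sqrt P$. One such curve with $s=0$ serves as $a^*$. If $M\ge\sup_t\Phi_t(a^*(t))$, then $e_t(x,y)\ge\Phi_t(x)$.

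For $(x,y)\in\operatorname{gph}A_t$, put $X=\Phi_t(x)$, and let $x'$ be the point that the hypothesis associates with $x$ at time $s$. Then

$$\langle y,x-a(t)\rangle\ge X-e^{\ell\tau}P,\qquad-\langle q,x'-p\rangle\ge P-(1+\ell\tau)X.$$

Adding these, we find that the left side of (3.1) is at least $-C\tau(X+P)-C\tau|q|(\sqrt X+\sqrt P)$. Young's inequality concludes. △

Solutions need not be differentiable, even for a fixed skew-adjoint operator. We therefore use the following notion.

**Definition 3.2.** A *test triple of radius $r$* on a compact interval $I$ consists of a Lipschitz curve $a$ and continuous functions $b:I\to H$ and $c:I\to\mathbb R$ such that

$$\langle y-b(t),x-a(t)\rangle\ge-c(t)\quad\text{for all }t\in I\text{ and }(x,y)\in\operatorname{gph}A_t\text{ with }|x|\le r.$$

A continuous function $x$ with $x(0)=x_0$ is an *integral solution* of (1.1) if, for every test triple of radius $r>\|x\|_\infty$ and all $s\le t$ in $I$,

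$$\tfrac12|x(t)-a(t)|^2-\tfrac12|x(s)-a(s)|^2\le\int_s^t\big(\langle\dot a+b,a-x\rangle+c\big). \tag{3.2}$$

Differentiating $|x-a|^2$ shows that every absolutely continuous solution is an integral solution.

**Lemma 3.3.** *Assume (A1). On all meshes of sufficiently small size, the catching-up algorithm from a given point satisfies, with $C$ independent of the mesh,*

$$\max_j|x_j|^2+\sum_jh_j\,e_{t_j}(x_j,y_j)+\sum_j|x_j-x_{j-1}|^2\le C.$$

**Proof.** With $a_j=a^*(t_j)$, identity (2.1) gives

$$\tfrac12|w_j|^2-\tfrac12|w_{j-1}|^2+\tfrac12|w_j-w_{j-1}|^2+h_je_{t_j}(x_j,y_j)\le Ch_j(1+|w_j|^2).$$

Apply the discrete Gronwall lemma. △

The next lemma is the main step. It builds test triples that almost solve (1.1), with a residual that is small only in the weak topology.

**Lemma 3.4.** *Assume (A1)–(A2). Let $x_0\in D(0)$ and $r,\eta>0$. There are test triples $(a_N,b_N,c_N)$ of radius $r$ on $[0,T]$ such that, for every $z\in L^2(0,T;H)$ with $|z|\le r$ a.e.,*

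$$\limsup_{N\to\infty}\ \sup_t\Big[\tfrac12|x_0-a_N(0)|^2+\int_0^t\big(\langle\dot a_N+b_N,a_N-z\rangle+c_N\big)\Big]\le\eta. \tag{3.3}$$

**Proof.** Fix $(p_0,q_0)\in\operatorname{gph}A_0$ with $|x_0-p_0|^2\le\eta/2$. Run the algorithm from $p_0$ with $h=T/N$ and $t_i=ih$. Call the iterates $p_i$, and put $q_i=(p_{i-1}-p_i)/h$ for $i\ge1$ and $e_i=e_{t_i}(p_i,q_i)$. After enlarging $r$, Lemma 3.3 gives

$$|p_i|\le r,\qquad h\sum_{i\ge1}e_i\le C,\qquad h^2\sum_{i\ge1}|q_i|^2\le C. \tag{3.4}$$

Let $\varepsilon,\kappa\in(0,1]$. Constants $C$ do not depend on $N$, $\varepsilon$ or $\kappa$, and $o(1)$ refers to $N\to\infty$. Take $L,\delta$ from (A2), and let $\gamma_i$ be the curve that (A2) attaches to $(t_i,p_i,q_i)$. Put

$$\sigma=\kappa\sqrt h,\qquad I_i=[t_i,t_i+2\sigma]\cap[0,T].$$

We take $N$ so large that $h\le\sigma\le\delta/2$. Sums below run over $i<N$.

*Step 1: smoothing.* Fix a smooth nondecreasing $\Theta$, equal to $0$ on $(-\infty,0]$ and to $1$ on $[1,\infty)$. Put $\Theta_0=R_0=1$ and, for $i\ge1$,

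$$\Theta_i(t)=\Theta\Big(\frac{t-t_i}\sigma\Big),\qquad R_i(t)=\frac1h\int_{t-h}^t\Theta_i .$$

On $[0,T]$, the functions $\rho_i=\Theta_i-\Theta_{i+1}$ form a partition of unity, and so do the functions $R_i-R_{i+1}$. Both $\rho_i$ and $R_i-\Theta_i$ vanish outside $I_i$. We have $|\dot\rho_0|\le C/\sigma$. For $i\ge1$, we have $h\dot R_i=\rho_i$ and

$$|\rho_i|+|R_i-\Theta_i|\le Ch/\sigma,\qquad|\dot\rho_i|+|\dot R_i-\dot\Theta_i|\le Ch/\sigma^2.$$

Define

$$\gamma=\sum_{i\ge0}\rho_i\gamma_i,\qquad\xi=\sum_{i\ge0}(R_i-R_{i+1})p_i=p_0-h\sum_{i\ge1}R_iq_i .$$

Then $|\xi|\le r$, $\xi(0)=p_0$ and $\dot\xi=-\sum_{i\ge1}\rho_iq_i$.

*Step 2: the residual.* Summation by parts gives

$$g:=\gamma-\xi=\sum_{i\ge0}\rho_i(\gamma_i-p_i)+h\sum_{i\ge1}(R_i-\Theta_i)q_i.$$

On $I_i$ we have $|\gamma_i-p_i|\le2\sigma L\sqrt{e_i}$. With $\beta_i=L\sqrt{e_i}+(h/\sigma)|q_i|$, it follows that

$$|g|/\sigma+|\dot g|\le CL\sqrt{e_0}\,\mathbf 1_{I_0}+C\frac h\sigma\sum_{i\ge1}\beta_i\mathbf 1_{I_i}.$$

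Each $t$ lies in at most $3\sigma/h$ of the intervals $I_i$. By Cauchy–Schwarz and (3.4), the squared $L^2$ norm of the last term is at most

$$Ch\sum_{i\ge1}\beta_i^2\le C(L^2+\kappa^{-2}).$$

Thus $\dot g$ is bounded in $L^2$ and $g\to0$ in $L^2$. Since $g(0)=0$, also $\|g\|_\infty\to0$. Integration by parts for smooth $z$, followed by density, gives

$$\sup_t\Big|\int_0^t\langle\dot g,z\rangle\Big|\to0\quad\text{for each fixed }z\in L^2(0,T;H). \tag{3.5}$$

*Step 3: averaging.* Put $k_i=\varepsilon e_i+4L\sigma^2|q_i|^2+2L\sigma|q_i|\sqrt{e_i}$. Multiply (3.1), written for $\gamma_i$, by $\rho_i(t)$ and add. For $(x,y)\in\operatorname{gph}A_t$ with $|x|\le r$, we obtain

$$\langle y,x-\gamma\rangle+\varepsilon\langle y,x-a^*\rangle+\langle\dot\xi,x\rangle+k\ge0, \tag{3.6}$$

where

$$k=\sum_{i\ge1}\rho_i\langle q_i,p_i\rangle+\sum_{i\ge0}\rho_ik_i+2r|q_0|\rho_0+\varepsilon M(1+r^2).$$

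The integral over $[0,t]$ of the first sum is

$$\sum_{i\ge1}R_i\langle p_{i-1}-p_i,p_i\rangle\le\tfrac12|p_0|^2-\tfrac12\sum_{i\ge0}(R_i-R_{i+1})|p_i|^2\le\tfrac12|p_0|^2-\tfrac12|\xi(t)|^2.$$

Moreover, $\int\rho_0\le2\sigma$, and $\int\rho_i\le h$ for $i\ge1$. By (3.4), $h\sum_{i\ge1}k_i\le C(\varepsilon+L\kappa)$. Hence, uniformly in $t$,

$$\int_0^tk\le\tfrac12|p_0|^2-\tfrac12|\xi(t)|^2+C(\varepsilon+L\kappa)+o(1). \tag{3.7}$$

*Step 4: conclusion.* By (3.6), the functions

$$a=\frac{\gamma+\varepsilon a^*}{1+\varepsilon},\qquad b=-\frac{\dot\xi}{1+\varepsilon},\qquad c=\frac k{1+\varepsilon}-\langle b,a\rangle$$

form a test triple of radius $r$. The integral in (3.3) equals

$$\tfrac12|a(t)|^2-\tfrac12|a(0)|^2+\frac1{1+\varepsilon}\int_0^t\big(k-\langle\dot g+\varepsilon\dot a^*,z\rangle\big).$$

We have $\|a-\xi\|_\infty\le C\varepsilon+o(1)$. By (3.5) and (3.7), the bracket in (3.3) is therefore at most $\eta/2+C(\varepsilon+L\kappa)+o(1)$. Choose $\varepsilon$, which fixes $L$, and then choose $\kappa$. △

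### 3.2 Main result

**Theorem 3.5.** *Let $H$ be a real Hilbert space and assume (A1)–(A2). For every $x_0\in D(0)$, problem (1.1) has a unique integral solution $x$. Moreover:*

*i) The catching-up algorithm converges uniformly to $x$ along every sequence of meshes whose sizes tend to zero.*

*ii) We have $x(t)\in D(t)$ for all $t$. The solution maps $U(t,s):D(s)\to D(t)$ are nonexpansive and satisfy $U(t,s)U(s,s')=U(t,s')$.*

*iii) If $x$ has a right derivative $v$ at $s$, then $-v\in A_s(x(s))$.*

**Proof.** Suppose that $x$ and $\tilde x$ are integral solutions. Take $r$ larger than their norms and apply Lemma 3.4 with $z=x$ and with $z=\tilde x$. By (3.2), both functions lie within $2\sqrt\eta$ of $a_N$ for large $N$. As $\eta$ is arbitrary, $x=\tilde x$.

Let $x^m$ be the paths generated on meshes whose sizes tend to zero. By Lemma 3.3, they eventually lie in a ball $r\mathbb B$. For a fixed test triple of radius $r$, summing (2.1) gives

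$$\tfrac12|x_j-a(t_j)|^2-\tfrac12|x_i-a(t_i)|^2\le\int_{t_i}^{t_j}\big(\langle\dot a+b,a-x^m\rangle+c\big)+o(1) \tag{3.8}$$

as $m\to\infty$, uniformly over the nodes $t_i\le t_j$ in its interval.

Pass to a subsequence with $x^m\rightharpoonup z$ in $L^2(0,T;H)$. The functions $t\mapsto\int_0^t\langle\dot a_N+b_N,x^m\rangle$ are equi-Lipschitz for fixed $N$ and converge pointwise, hence uniformly. So (3.8) and Lemma 3.4 give, for all large $N$,

$$\limsup_m\|x^m-a_N\|_\infty\le2\sqrt\eta .$$

The subsequence is therefore uniformly Cauchy, and its limit $x$ is continuous. For any radius larger than $\|x\|_\infty$, inequality (3.8) holds for large $m$ and passes to the limit. Thus $x$ is an integral solution, and uniqueness gives i).

For ii), note that the hypotheses hold on subintervals. Use meshes that contain the given times, and the nonexpansiveness of the resolvents.

For iii), let $(p,q)\in\operatorname{gph}A_s$ and $r>\max\{|p|,\|x\|_\infty\}$. Take $a$ from (A2) and put $\tilde a=(a+\varepsilon a^*)/(1+\varepsilon)$. By (3.1),

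$$\big(\tilde a,\ q,\ C\varepsilon+L(t-s)^2|q|^2\big)$$

is a test triple, with $C$ independent of $\varepsilon$. Write (3.2) on $[s,s+\tau]$, divide by $\tau$, and let $\tau\downarrow0$. The increments of $\tilde a$ cancel to first order, which leaves $\langle x(s)-\tilde a(s),v+q\rangle\le C\varepsilon$. Let $\varepsilon\to0$ and use maximality. △

## 4 Existence in finite dimension

In this section $H=\mathbb R^n$, and the quantitative hypothesis (A2) is replaced by a qualitative one. We write BV for bounded variation.

### 4.1 Assumptions and discussion

**Definition 4.1.** Let $z$ be continuous and BV, with $dz=\dot z\,dt+dz^s$. It *satisfies the inclusion on* a Borel set $E$ if:

- $z(t)\in D(t)$ for all $t\in E$;
- $-\dot z(t)\in A_t(z(t))$ for a.e. $t\in E$;
- $-dz^s/|dz^s|$ belongs to the normal cone $N(z(t);D(t))$ for $|dz^s|$-a.e. $t\in E$.

A continuous function $x$ is a *solution* if its interval of definition is a countable union of closed sets $E$, on each of which $x$ coincides with a function $z$ that satisfies the inclusion on $E$.

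Two continuous BV functions have the same differential measure on the set where they agree, by the Banach indicatrix formula. So a BV solution satisfies the inclusion on the whole interval, which is the usual notion for measure differential inclusions [16].

**Lemma 4.2.** *If $x$ and $\tilde x$ are solutions, then $g=|x-\tilde x|^2$ is nonincreasing.*

**Proof.** Intersect the two covers. We obtain closed sets $E_k$ on which $g$ agrees with a continuous BV function $g_k=|z-\tilde z|^2$. By monotonicity, $dg_k=2\langle z-\tilde z,dz-d\tilde z\rangle\le0$ on $E_k$.

Let $P$ be the closed set of times having no neighborhood on which $g$ is nonincreasing. By continuity, $g$ is nonincreasing on the closure of any interval that misses $P$.

If $P\ne\emptyset$, Baire's theorem gives a relatively open interval $V$ with $\emptyset\ne P\cap V\subset E_k$ for some $k$. For $s<t$ in $P\cap V$,

$$g(t)-g(s)=dg_k(P\cap[s,t])+\sum\big(g(\beta)-g(\alpha)\big)\le0,$$

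where the sum runs over the components $(\alpha,\beta)$ of $[s,t]\setminus P$. It follows that $g$ is nonincreasing on $V$, a contradiction. △

We measure the size of $A_t$ at a point $p$ by

$$\mu_t(p)=\sup\Big\{\frac{\langle y,p-x\rangle}{1+|x-p|}:(x,y)\in\operatorname{gph}A_t\Big\}.$$

Monotonicity gives $\mu_t(p)\le|A_t^0(p)|$. Testing with $x=J^t_\lambda p$ shows that $\mu_t(p)\ge0$, and that $\mu_t(p)<\infty$ implies $p\in D(t)$. If $p$ is a convex combination of points $p_l$ with $|p_l-p|\le R$, then

$$\mu_t(p)\le(1+R)\sum_l\mu_t(p_l). \tag{4.1}$$

An *arc* is a continuous BV selection $a$ of $D$, on a nondegenerate compact interval, with $\int\mu_t(a(t))\,dt<\infty$. Let $D^+(s)$ be the closure of the set of points $a(s)$, over all arcs that start at time $s$. Define $D^-(s)$ in the same way with arcs that end at time $s$. Our hypotheses are:

**(H0)** The map $t\mapsto J^t_\lambda x$ is measurable for all $\lambda>0$ and $x\in H$.

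**(H1)** $D^+(s)=D(s)$ for every $s<T$.

**(H2)** $\emptyset\ne\limsup_{t\uparrow s}D(t)\subset D^-(s)$ for every $s>0$.

Here $\limsup$ is the outer limit of sets. Under (H0), both $\mu_t$ and $A_t^0$ are measurable along measurable curves. For $\mu_t$, parametrize the graph by $(J_1^tw,w-J_1^tw)$. For $A^0_t$, use the Yosida approximations.

A BV solution is itself an arc, so (H1) is necessary for local solvability in BV. Condition (H2) holds if $D$ has closed graph and the reversed family $A_{T-t}$ satisfies (H1). None of the three hypotheses is affected by adding an integrable function of $t$ to $A_t$.

**Proposition 4.3.** *Conditions (H1)–(H2) hold in each of the following cases, assuming (H0).*

*i) For $s\le t$, we have $D(s)\subset D(t)+(\varphi(t)-\varphi(s))\mathbb B$, with $\varphi$ continuous and nondecreasing. Also, for every $r$, $|A_t^0|\le\beta_r(t)$ on $\operatorname{dom}A_t\cap r\mathbb B$, with $\beta_r$ integrable.*

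*ii) The map $D$ is continuous in the Painlevé–Kuratowski sense and has values with nonempty interior. Also, $t\mapsto|A_t^0(p)|$ is integrable near $s$ whenever $p\in\operatorname{int}D(s)$.*

**Proof.** In case i), $\operatorname{dom}A_t$ is closed for a.e. $t$, and the selections given by (M) are arcs. They start at any point of $D(t)$ and move by at most $\varphi(s)-\varphi(t)$ before time $s$. This gives both conditions. In case ii), use constant arcs. △

Case i) contains the hypotheses of [6, Theorem 11], where outer semicontinuity of the graph implies (H0). Case ii) contains sweeping by continuous convex sets with interior, see [16].

**Remark 4.4.** Three examples, with $T=1$, show that the framework cannot simply be tightened or enlarged.

(a) *Solutions need not be BV.* In $\mathbb C=\mathbb R^2$, put $x(t)=(1-t)e^{\mathrm i/(1-t)}$ and $x(1)=0$. Let $A_t$ be the normal cone to the segment $[-x(t),x(t)]$. The zero curve on $[0,1]$ is an arc, and so are the curves $\lambda x$, $|\lambda|\le1$, on compact subintervals of $[0,1)$. Hence (H0)–(H2) hold. The function $x$ is a solution, and it has infinite length.

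(b) *Condition (H2) cannot be omitted.* Let $A_t(x)=\mathrm ix/(1-t)$ for $t<1$, and $A_1=0$. Then (H0)–(H1) hold, but nonzero solutions have no limit at $t=1$.

(c) *Finite dimension is essential.* In $\ell^2$, let $t_k\uparrow1$ and $A_1=0$. On $[t_k,t_{k+1})$, let $A_t$ generate the plane rotation that carries the $k$-th basis vector to the next one. Finitely supported vectors give constant arcs, so (H0)–(H2) hold. Yet a solution that runs through the basis has no limit at $t=1$.

We now prepare a convergence principle, which will be used three times. A *triple* consists of a nondegenerate compact interval $I$, a continuous BV selection $a$ of $D$ on $I$, and integrable functions $b:I\to H$ and $c:I\to\mathbb R_+$, extended by zero. A countable family $\mathcal T$ of triples is *rich* if:

**(R1)** For each $s<T$, the values $a(s)$, over triples whose interval contains a right neighborhood of $s$, are dense in $D(s)$.

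**(R2)** For a.e. $t$, there is $S_t\subset\operatorname{gph}A_t$, with first projection dense in $D(t)$, such that $S_t\times\{0\}$ lies in the closure of the values $(a(t),b(t),c(t))$ of the triples defined at $t$.

**(R3)** For each $s>0$, the closure $D^-_{\mathcal T}(s)$ of the values $a(s)$, over triples whose interval contains a left neighborhood of $s$, is nonempty.

**Lemma 4.5.** *Let $\mathcal T$ be rich and let $x$ be a continuous selection of $D$. Suppose that, for every triple in $\mathcal T$ and all $s\le t$ in its interval,*

$$\tfrac12|x(t)-a(t)|^2-\tfrac12|x(s)-a(s)|^2\le\int_s^t\langle a-x,da+b\,d\tau\rangle+\int_s^tc\,(1+|x-a|)\,d\tau. \tag{4.2}$$

*Then $x$ is a solution. It is BV on every compact interval on which finitely many curves of $\mathcal T$ form an affine basis of $\operatorname{aff}D(t)$.*

**Proof.** By (4.2), each function $|x-a|^2$ is BV. We recover $x$ from these distances.

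Let $a^0,\dots,a^k$ be curves of $\mathcal T$ that are affinely independent on a compact interval $J$. Let $z(t)$ be the projection of $x(t)$ onto their affine hull. Then

$$2\langle z-a^0,a^l-a^0\rangle=|x-a^0|^2+|a^l-a^0|^2-|x-a^l|^2,\qquad l=1,\dots,k. \tag{4.3}$$

The Gram matrix of the vectors $a^l-a^0$ is continuous, BV and invertible on $J$. So $z$ is continuous and BV. Put $E=\{t\in J:x(t)=z(t)\}$.

By (R1), at each time $s<T$ some tuple forms an affine basis of $\operatorname{aff}D(s)$. The set of times at which a given tuple is independent is a countable union of compact intervals. Hence countably many of the closed sets $E$, together with $\{T\}$, cover $[0,T]$.

For any triple in $\mathcal T$, the functions $|x-a|^2$ and $|z-a|^2$ agree on $E\cap I$. So their differential measures agree there, and (4.2) becomes

$$\langle z-a,dz+b\,dt\rangle\le c\,(1+|z-a|)\,dt\quad\text{on }E\cap I.$$

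There are only countably many triples. The singular part of this inequality, with (R1), gives the normal cone condition. The absolutely continuous part, with (R2) and Lemma 2.2, gives $-\dot z\in A_t(z)$ a.e. on $E$. The last assertion is the case $E=J$. △

Consider discrete paths $x^m$ on meshes whose sizes tend to zero. We call them *consistent* with a triple if, for large $m$, each node $t_j\in I$ with $j\ge1$ carries values $a_j,b_j$ and $c_j\ge0$ such that

$$\langle y_j-b_j,x_j-a_j\rangle\ge-c_j(1+|x_j-a_j|),$$

$$\max_j|a_j-a(t_j)|+\sum_j\int_{t_{j-1}}^{t_j}\big(|b_j-b|+|c_j-c|\big)\to0,\qquad\sum_{i<j\le k}|a_j-a_{j-1}|\le\omega(t_k-t_i).$$

Here $\omega$ is nondecreasing, independent of $m$, and $\omega(0+)=0$.

**Lemma 4.6.** *Let $x^m$ be consistent with every triple of a rich family $\mathcal T$, and let $x^m(0)\to x_0\in D(0)$. Then $x^m$ is uniformly bounded. If, in addition,*

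$$\liminf_{t\uparrow s}\ \limsup_m\ \operatorname{dist}\big(x^m(t),D^-_{\mathcal T}(s)\big)=0\quad\text{for every }s>0, \tag{4.4}$$

*then $x^m$ converges uniformly to a solution that satisfies (4.2).*

**Proof.** Put $d_j=|x_j-a_j|$. By (2.1),

$$\tfrac12d_j^2-\tfrac12d_{j-1}^2\le\langle a_j-x_j,a_j-a_{j-1}+h_jb_j\rangle+h_jc_j(1+d_j). \tag{4.5}$$

Consider consecutive nodes $t_{i+1},\dots,t_k$ in $I$, and use (4.5) with $a_i$ replaced by $a_{i+1}$. Let $\Gamma$ be the sum of $|a_j-a_{j-1}|+h_j(|b_j|+c_j)$ over these nodes. The largest $d_j$, say $d$, satisfies $d^2\le|x_i-a_{i+1}|^2+2\Gamma(1+d)$. Thus

$$\max_{i<j\le k}d_j\le|x_i-a_{i+1}|+2\Gamma+\sqrt{2\Gamma}. \tag{4.6}$$

By consistency, $\Gamma$ is bounded. It is also small, for all large $m$, when the nodes lie in a short interval.

By (R1), (R3) and compactness, $[0,T]$ splits into finitely many intervals, each contained in the interval of a triple. So (4.6) bounds $x^m$ by some $r$.

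Assume (4.4), and fix $s\in(0,T)$ and $\varepsilon\in(0,1)$. The compact set $Q=D^-_{\mathcal T}(s)\cap(r+1)\mathbb B$ lies in $D(s)$. Choose finitely many triples defined to the left of $s$, and finitely many defined to its right, so that each group's values at $s$ come within $\varepsilon$ of every point of $Q$.

Take $\eta>0$ so small that, within distance $\eta$ of $s$, these curves oscillate by at most $\varepsilon$ and $2\Gamma+\sqrt{2\Gamma}\le\varepsilon$ for large $m$. By (4.4), there is $t\in(s-\eta,s)$ such that $x^m(t)$ lies within $\varepsilon$ of some $p_m\in Q$ for all large $m$. Apply (4.6) first with a left triple near $p_m$, then with a right one. This gives

$$|x^m-p_m|\le C\varepsilon\quad\text{on }[t,s+\eta/2],$$

with $C$ an absolute constant. For $s=T$ use only left triples, and for $s=0$ use one right triple near $x_0$.

The paths are thus asymptotically equicontinuous. Every subsequence has a further subsequence that converges uniformly to a continuous $x$, and the last estimate gives $x(s)\in D(s)$.

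Summing (4.5) and passing to the limit gives (4.2). Indeed, the Stieltjes sums converge because the $a_j$ converge uniformly and have bounded variations. By Lemma 4.5, $x$ is a solution. By Lemma 4.2, the whole sequence converges. △

### 4.2 Main results

For $\vartheta\in(0,1)$, let $\pi^{m,\vartheta}$ be the mesh with nodes $0$ and $t_j=(j-\vartheta)T/m$, $j=1,\dots,m$.

**Theorem 4.7.** *Let $H=\mathbb R^n$ and assume (H0)–(H2). For every $x_0\in D(0)$, problem (1.1) has a unique solution $x$ in the sense of Definition 4.1, and $x$ depends nonexpansively on $x_0$. Moreover:*

*i) The uniform distance between $x$ and the catching-up path on $\pi^{m,\vartheta}$ tends to zero in measure with respect to $\vartheta$.*

*ii) The solution is locally BV on a dense open set of times. It is BV on $[0,T]$ if $D$ is continuous and $\dim D(t)$ is constant.*

**Proof.** Uniqueness and nonexpansiveness follow from Lemma 4.2.

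*The family.* A union of intervals $[\alpha,\beta)$ is the union of countably many of them, and the same holds for intervals $(\alpha,\beta]$. For each ball of a countable base of $H$, apply this to the intervals of all arcs with values in that ball. We obtain countably many arcs whose values are dense in $D^+(s)$ and in $D^-(s)$, from the corresponding side, for every $s$.

For each such arc $a$ and each $N\in\mathbb N$, define a triple by

$$(b(t),c(t))=\begin{cases}(A_t^0(a(t)),\,0)&\text{if }a(t)\in\operatorname{dom}A_t\text{ and }|A_t^0(a(t))|\le N,\\ (0,\,\mu_t(a(t)))&\text{otherwise.}\end{cases}$$

This family $\mathcal T$ satisfies $D^-_{\mathcal T}=D^-$. Conditions (R1) and (R3) follow from (H1) and (H2). Condition (R2) holds with the pairs $(a(t),A^0_t(a(t)))$ for which $a(t)\in\operatorname{ri}D(t)$.

*The meshes.* For $f\in L^1(\mathbb R)$, Fubini's theorem gives

$$\int_0^1\sum_j\int_{t_{j-1}}^{t_j}|f(t_j)-f(t)|\,dt\,d\vartheta\le\sup_{0\le u\le T/m}\|f-f(\cdot-u)\|_{L^1}\to0. \tag{4.7}$$

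Apply this to the countably many functions $b$ and $c$. Every sequence of integers $m\to\infty$ then has a subsequence along which, for a.e. $\vartheta$, the catching-up paths are consistent with $\mathcal T$. The values attached to the nodes are $(a_j,b_j,c_j)=(a,b,c)(t_j)$.

The iterates are bounded and satisfy $x_j\in D(t_j)$, so (H2) implies (4.4). Lemma 4.6 gives existence and i).

*Regularity.* In any open interval, choose $s$ at which $\dim D(s)$ is maximal. Curves of $\mathcal T$ that form an affine basis of $\operatorname{aff}D(s)$ remain an affine basis of $\operatorname{aff}D(t)$ on a right neighborhood of $s$. By Lemma 4.5, $x$ is BV there. If $D$ is continuous and of constant dimension, then $D^-=D$, and the same argument applies on both sides of every $s$. △

**Theorem 4.8.** *Let $H=\mathbb R^n$ and assume (H0). Suppose that $D$ has closed graph and that $\dim D(t)$ is constant. The following are equivalent:*

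*i) For all $s<T$ and $x_0\in D(s)$, there is a BV solution starting at $x_0$ on some interval $[s,s']$ with $s'>s$.*

*ii) Condition (H1) holds.*

**Proof.** A BV solution is an arc, so i) implies ii).

Assume ii), and take the initial time to be $0$. After reducing $T$, there are arcs $a^0,\dots,a^k$ that form an affine basis of $\operatorname{aff}D(t)$ for every $t\in[0,T]$. Build $\mathcal T$ as in the preceding proof, including these arcs. They guarantee (R3), so $\mathcal T$ is rich. For $\lambda\in\mathbb R^{k+1}$ with $\sum\lambda_l=1$, put $a^\lambda=\sum\lambda_la^l$.

By (4.7), choose meshes on which the catching-up paths $x^m$ are consistent with $\mathcal T$. We also require that the step approximations of the functions $\mu_t(a^l(t))$, and of

$$f_{\lambda,N}(t)=\min\{N,\mu_t(a^\lambda(t))\}\qquad(\lambda\text{ rational},\ N\in\mathbb N),$$

converge in $L^1$.

The paths are bounded by Lemma 4.6. By (4.5), the sequences $|x_j-a^l(t_j)|^2$ have uniformly bounded variation. Since $x_j\in D(t_j)$, identity (4.3) gives the same for the barycentric coordinates of $x_j$. In particular, $\sum_jh_j|y_j|\le C$. By Helly's theorem, we may assume that the coordinates converge pointwise to a BV function $\Lambda$.

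Fix $s>0$ and put $\lambda^*=\Lambda(s-)$. To obtain (4.4), it suffices to show that $a^{\lambda^*}(s)\in D^-(s)$.

Arbitrarily near $\lambda^*$ there are rational points $\lambda=(1-\varepsilon)\lambda^*+\varepsilon\nu$, with $0<\varepsilon<1$ and $\nu$ in the open standard simplex. Fix one. For all coordinates $\lambda'$ near $\lambda^*$, the point $\lambda$ is still a convex combination of $\lambda'$ and a point of the simplex.

Hence there is $s'<s$ with the following property. For each $t\in(s',s)$ and all large $m$, if $t\in(t_{j-1},t_j]$, then $a^\lambda(t_j)$ is a convex combination of $x_j$ and the points $a^l(t_j)$. By (4.1),

$$f_{\lambda,N}(t_j)\le C\Big(|y_j|+\sum_l\mu_{t_j}(a^l(t_j))\Big).$$

Fatou's lemma now bounds $\int_{s'}^sf_{\lambda,N}$ independently of $N$. So $\mu_t(a^\lambda(t))$ is integrable on $[s',s]$. It follows that $a^\lambda(t)\in D(t)$ a.e. there, and everywhere because the graph is closed. Thus $a^\lambda$ is an arc, and $a^\lambda(s)\in D^-(s)$.

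Letting $\lambda\to\lambda^*$ proves (4.4). Lemma 4.6 gives a solution. It is BV because the paths have uniformly bounded variation. △

## 5 Stability and optimality

Let $(\mathcal M,d)$ be a metric space. For $v\in\mathcal M$, let $G(v)$ be maximal monotone on $\mathbb R^n$. We consider

$$-\dot x(t)\in G(u(t))(x(t)),\qquad x(0)=x_0. \tag{5.1}$$

Explicit dependence on time is included by making $[0,T]$ a factor of $\mathcal M$.

### 5.1 Stability and discrete approximation

Our only assumption on $G$ is:

**(S)** We have $\sup_v\operatorname{dist}(0,\operatorname{dom}G(v))<\infty$. For each $r$ there is $\alpha_r$ such that $\operatorname{dis}_r(G(v),G(v'))\le\alpha_r\,d(v,v')$.

We need the following result [9, Theorem 1.1]. Let $\mathcal K$ assign a nonempty compact convex subset of $\mathbb R^n$ to each point of a metric space. Suppose that its restriction to every set of at most $2^n$ points has an $\ell$-Lipschitz selection. Then $\mathcal K$ has a $\gamma(n)\ell$-Lipschitz selection.

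**Lemma 5.1.** *Assume (S). Let $(p,q)\in\operatorname{gph}G(v_0)$ and $0<\varepsilon\le1/2$. There are an open ball $V$ about $v_0$ and a Lipschitz map $\chi:V\to p+\varepsilon\mathbb B$ such that, for all $v\in V$, we have $\chi(v)\in\overline{\operatorname{dom}G(v)}$ and*

$$\langle y-q,x-\chi(v)\rangle\ge-\varepsilon\big(1+|x-\chi(v)|\big)\quad\text{for all }(x,y)\in\operatorname{gph}G(v). \tag{5.2}$$

**Proof.** Put $N=2^n$ and

$$\mathcal K(v)=\operatorname{conv}\{p':(p',q')\in\operatorname{gph}G(v),\ |p'-p|\le\varepsilon,\ |q'-q|\le\varepsilon\}.$$

Apply Lemma 2.1 with $r=|p|+1$ and $K=4N(2+|q|)/\varepsilon$. It gives $\ell,\delta>0$ with the following property. Suppose that $d(v,v')\le\delta$, and take a point of $\operatorname{gph}G(v)$ whose coordinates are within $1$ of $p$ and $q$. It can be moved into $\operatorname{gph}G(v')$ by changing its first coordinate by at most $\ell\,d(v,v')$ and its second by at most $\varepsilon/N$.

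Take $V$ of diameter at most $\min\{\delta,\varepsilon/(N\ell)\}$. Given at most $N$ points of $V$, join them by a minimal spanning tree. Every edge on the tree path between two points is no longer than the distance between those points.

Move $(p,q)$ from $v_0$ to one vertex, and then along the edges. Each vertex is reached in at most $N$ moves. The first coordinates therefore form an $N\ell$-Lipschitz selection of $\mathcal K$ on these points. The finiteness principle gives a Lipschitz selection $\chi$ of $\mathcal K$ on $V$.

For each $(p',q')$ in the definition of $\mathcal K(v)$, monotonicity gives

$$\langle y-q,x-p'\rangle\ge-\varepsilon|x-p'|\ge-\varepsilon\big(1+|x-\chi(v)|\big).$$

Taking convex combinations yields (5.2). △

**Theorem 5.2.** *Assume (S). Let $u_m\to u$ uniformly on $[0,T]$, with*

$$\operatorname{var}(u_m;[s,t])\le\omega(t-s),\qquad\omega\text{ nondecreasing},\quad\omega(0+)=0. \tag{5.3}$$

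*Let $x_0^m\to x_0\in\overline{\operatorname{dom}G(u(0))}$. Then (5.1) has a unique solution $x$ in the sense of Definition 4.1. Along any meshes whose sizes tend to zero, the catching-up paths for $G(u_m(\cdot))$, started at $x_0^m$, converge uniformly to $x$.*

**Proof.** The limit $u$ is continuous and BV. Put $A_t=G(u(t))$. Lemma 5.1 gives triples $(\chi\circ u,q,\varepsilon)$ on compact intervals $I$ with $u(I)\subset V$.

Fix a ball $B$ from a countable base of $\mathbb R^{2n}$, and an integer $l\ge1$. Consider the triples for which $(a,b)$ stays in $B$ and $c\le1/l$. The relative interiors of their intervals cover $\{t:\operatorname{gph}A_t\cap B\ne\emptyset\}$. Extract a countable subcover for each $B$ and $l$. The resulting family is rich, with $S_t=\operatorname{gph}A_t$ and $D^-_{\mathcal T}=D$.

For large $m$ we have $u_m(I)\subset V$. By (5.2) and (5.3), the paths are consistent with each triple, using the values $(a_j,b_j,c_j)=(\chi(u_m(t_j)),q,\varepsilon)$. They are therefore bounded. For $t<s$ close to $s$, Lemma 2.1 gives

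$$\limsup_m\operatorname{dist}(x^m(t),D(s))\le C\,d(u(t),u(s)).$$

This implies (4.4), and Lemmas 4.6 and 4.2 conclude. △

Taking $u_m=u$ shows that every continuous BV control determines a unique solution. In particular, in finite dimension and for this notion of solution, the growth condition (E2) and condition (3.27) of [5] are unnecessary.

### 5.2 Direct method

Let $\mathbb U$ be a nonempty compact subset of $\mathcal C([0,T];\mathcal M)$. Assume that its elements have the same initial value $u_0$ and satisfy (5.3) with the same $\omega$. Fix $x_0\in\overline{\operatorname{dom}G(u_0)}$, and let $\varphi:\mathbb R^n\to\mathbb R$ be continuous and bounded from below.

For $u\in\mathbb U$, let $x_u$ be the solution of (5.1). Let $x_u^m$ be the catching-up path on the uniform mesh with $m$ steps. Put

$$J[u]=\varphi(x_u(T)),\qquad J_m[u]=\varphi(x_u^m(T)).$$

**Theorem 5.3.** *Assume (S) and the conditions above. Then $J$ attains its minimum on $\mathbb U$, and $\inf J_m\to\min J$. If $J_m[u_m]-\inf J_m\to0$, then a subsequence of $(x^m_{u_m},u_m)$ converges uniformly to an optimal pair.*

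**Proof.** Take such a sequence $u_m$. Every subsequence has a further subsequence converging to some $\bar u\in\mathbb U$. By Theorem 5.2, along it $x^m_{u_m}\to x_{\bar u}$ uniformly, and $J_m[u]\to J[u]$ for each fixed $u\in\mathbb U$. Hence

$$J[\bar u]=\lim J_m[u_m]=\lim\,(\inf J_m)\le J[u]\quad\text{for all }u\in\mathbb U.$$

All three assertions follow. △

## 6 Application to a transmission line with ideal diodes

Consider a lossless line on $[0,1]$ with open ends, voltage $v$ and current $\iota$. Distributed ideal diodes keep the voltage between two biases $\psi_-<\psi_+$, of class $\mathcal C^2$ on $[0,T]\times[0,1]$. Formally,

$$-\partial_tv-\partial_\zeta\iota\in N\big(v;[\psi_-(t,\zeta),\psi_+(t,\zeta)]\big),\qquad\partial_t\iota+\partial_\zeta v=0.$$

Let $H=L^2(0,1)^2$ and $C(t)=\{v\in H^1(0,1):\psi_-(t,\cdot)\le v\le\psi_+(t,\cdot)\}$. Define $(f,g)\in A_t(v,\iota)$ to mean that $v\in C(t)$, $g=v'$ and

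$$\int_0^1\big(f\,(w-v)+\iota\,(w-v)'\big)\le0\quad\text{for all }w\in C(t). \tag{6.1}$$

Adding two such inequalities shows that $A_t$ is monotone. It is maximal, because its resolvent equation is a projection onto $C(t)$ in $H^1(0,1)$.

This operator is not a subdifferential, and its minimal section is not locally bounded. The closure of its domain has empty interior and moves with the biases. It therefore falls in none of the three groups described in the introduction.

Fix $(f,g)\in A_s(v,\iota)$ and put

$$\kappa_t=\frac{\psi_+(t,\cdot)-\psi_-(t,\cdot)}{\psi_+(s,\cdot)-\psi_-(s,\cdot)},\qquad\Lambda_tw=\psi_-(t,\cdot)+\kappa_t\,\big(w-\psi_-(s,\cdot)\big).$$

The map $\Lambda_t$ sends $C(s)$ onto $C(t)$, and $\Lambda_tw-\Lambda_tv=\kappa_t(w-v)$. For $w\in C(s)$, the function $v+\kappa_t(w-v)/\max\kappa_t$ also lies in $C(s)$. Inserting it in (6.1) at time $s$ shows that

$$\big(f,(\Lambda_tv)'\big)\in A_t(\Lambda_tv,\iota).$$

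The sets $C(s)$ are uniformly bounded in $L^\infty$. So the curve $t\mapsto(\Lambda_tv,\iota)$ is Lipschitz in $H$ with a uniform constant, and

$$\|(\Lambda_tv)'-g\|_{L^2}\le C(t-s)\big(1+\|g\|_{L^2}\big).$$

This is the situation of Example 2.3. By Theorem 3.5, every initial state in $D(0)$ determines a unique integral solution, and the catching-up algorithm converges to it uniformly in time in the energy norm.
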